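# Nearly Optimal Sum-Product Circuits for Multi-Label Cardinality Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $D$ variables that each take one of $q\ge3$ labels, with unary potentials and one cardinality potential per label. For fixed $q$, the standard dynamic program for this model uses $O(D^q)$ additions and multiplications. We determine how far this can be improved by circuits that only add and multiply, are fixed before the potentials are known, and approximate the partition function within a constant factor. Suppose each label's count is confined to within $W$ of a target that is a constant fraction of $D$. Then the optimal circuit size is
$$D^{3\pm o(1)}\,(W+\sqrt D)^{q-3}.$$
The exponent is thus $q$ for unrestricted cardinality potentials, but $(q+3)/2$ for prescribed counts. The same bounds hold for exact MAP values computed by $(\max,+)$ circuits and, when $W=0$, for DNNF representations of the constraint. The upper bound mixes narrow chains in random variable orders. The lower bound finds, for any substantially smaller circuit, bounded unary potentials under which it misses almost all of the probability mass.

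## 1 Introduction

High order potentials become tractable when they can be rewritten using auxiliary variables with few states. Tarlow, Swersky, Zemel, Adams and Frey (2012) showed how well this works for cardinality potentials on $D$ binary variables. They place partial counts on a tree and run belief propagation, which takes $O(D^2)$ operations directly and $O(D\log^2D)$ with FFTs.

For models with several labels and a cardinality potential on each, they propose using the binary algorithm inside approximate message passing. To obtain a guarantee instead, one can replace each partial count by a histogram. With a fixed number $q\ge3$ of labels, this costs $O(D^q)$ operations on a chain, or $O(D^{q-1}\log D)$ on a balanced tree with multidimensional FFTs. We ask whether tables this large are necessary.

Write $c(\boldsymbol y)$ for the histogram of a labeling $\boldsymbol y\in[q]^D$. Given a target histogram $m$ and a width $0\le W\le D$, call $\boldsymbol y$ and its histogram *admissible* if $\|c(\boldsymbol y)-m\|_\infty\le W$. The model is
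$$M_{\boldsymbol y}=\prod_{d=1}^D w_{d,y_d}\prod_{l=1}^q f_{l,c_l(\boldsymbol y)},\qquad Z=\sum_{\boldsymbol y\text{ admissible}}M_{\boldsymbol y},\qquad p(\boldsymbol y)=M_{\boldsymbol y}/Z. \tag{1}$$
The nonnegative parameters $w$ and $f$ are the exponentiated unary and cardinality potentials. Taking $W=D$ allows arbitrary cardinality potentials, and taking $W=0$ prescribes the counts. Intermediate widths describe, for example, assigning $D$ items to $q$ workers with roughly balanced loads.

We study *sum-product circuits*: fixed sequences of additions and multiplications applied to the parameters and to positive constants. They include unnormalized belief propagation without FFTs. They involve no cancellation, so they can be evaluated in the log domain.

We first show that the table is far from optimal when $q\ge4$ and the windows are narrow. For any $\varepsilon\in(0,1)$, one circuit of size
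$$O\Big(\varepsilon^{-1}D^3\big(W+\sqrt{D\log(D/\varepsilon)}\big)^{q-3}\Big)$$
preserves the weight of every labeling up to a factor $1-\varepsilon$, for all parameter values. It combines many variable orders. This is necessary: when each target count is $\Omega(D)$, a circuit that follows a single tree needs size $\Omega(D^q)$.

We then prove that, for such targets and constant $\varepsilon$, the construction is optimal up to a factor $2^{O(\sqrt{\log D})}$. The lower bound assumes nothing about the structure of the circuit and holds for any finite approximation factor. For $W\le\sqrt D$, the exponents of $D$ are as follows.

| Labels | 3 | 4 | 5 | 6 | $q$ |
|---|---|---|---|---|---|
| Chain (exact) | 3 | 4 | 5 | 6 | $q$ |
| FFT tree (exact, uses subtraction) | 2 | 3 | 4 | 5 | $q-1$ |
| Optimal sum-product circuit (approximate) | 3 | 3.5 | 4 | 4.5 | $(q+3)/2$ |

## 2 Related Work

### 2.1 Inference with Cardinality Potentials

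Bounds on label counts form the global cardinality constraint of constraint programming (Régin, 1996). Binary counting circuits are used as differentiable layers by Ahmed et al. (2023). For $W=0$, the partition function is a scaled permanent of a matrix with $q$ distinct columns, and Barvinok (1996) computes permanents of fixed rank in polynomial time. Fomin et al. (2018) study circuits without subtraction or division for symmetric polynomials.

### 2.2 Reordering in Dynamic Programs

Reordering items to keep partial sums near a line is a known way to shrink a dynamic program. Eisenbrand and Weismantel (2018) do this with the Steinitz lemma. Bringmann and Cassis (2023) and He and Xu (2024) use random partitions or orders for knapsack. Our construction combines random ordering with the union bound over inputs of Adleman (1978). Most of our work goes into showing that this simple combination is nearly optimal.

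### 2.3 Lower Bounds

Jerrum and Snir (1982) determined the number of multiplications needed for the permanent without subtraction, and related such circuits to optimization circuits; see also Jukna (2015). Rectangle arguments give lower bounds for DNNFs (Bova et al., 2016), including for weighted linear constraints (de Colnet, 2020). For elementary symmetric polynomials of degree $D/2$, which correspond to two labels, Baur and Strassen (1983) prove an $\Omega(D\log D)$ bound even with subtraction. We know of no earlier matching bounds for (1) with fixed $q\ge3$.

The usual counting arguments fix a hard distribution in advance. Section 4.3 explains why ours has to depend on the circuit. We adapt an idea from work on slicing the hypercube, where a product distribution is biased using the normals of the given hyperplanes (Yehuda & Yehudayoff, 2021; Klein, 2023).

## 3 Circuits for Multi-Label Cardinality Models

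### 3.1 Circuit Structure

Fix $q\ge3$ and $\delta>0$. In the lower bounds we assume that $m_l\ge\delta D$ for every $l$ and that $D$ is large. Implied constants depend only on $q$ and $\delta$. Write $c(\boldsymbol y,A)$ for the histogram of $\boldsymbol y$ on $A\subseteq[D]$.

A sum-product circuit is a directed acyclic graph. Its input gates hold parameters or positive constants, and each other gate is the sum or product of two children. Its size is the number of gates, and we assume that every gate feeds the output.

A *parse tree* is obtained by unfolding the circuit from the output, keeping one child of each sum and both children of each product. The monomials of the output are those of its parse trees.

Call a circuit *sound* if each output monomial is $M_{\boldsymbol y}$ for some admissible $\boldsymbol y$. It *covers* $\boldsymbol y$ if $M_{\boldsymbol y}$ occurs, with any positive coefficient. Section 5.6 shows that a circuit approximating $Z$ must be sound and cover every admissible labeling.

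### 3.2 Gates Carry Counts

In a sound circuit, every gate behaves like one state of an auxiliary histogram variable.

**Proposition 1.** *Each gate $g$ of a sound circuit has a scope $Y_g\subseteq[D]$, a label set $\Lambda_g\subseteq[q]$ and integers $\chi_{g,l}$ with the following properties.*

1. *The output has scope $[D]$, and input gates have scopes of size at most one. A sum has the same scope as its children. The scope of a product is the disjoint union of its children's scopes.*
2. *If $g$ occurs in a parse tree of $M_{\boldsymbol y}$, then $c_l(\boldsymbol y,Y_g)=\chi_{g,l}$ for $l\notin\Lambda_g$, and $c_l(\boldsymbol y,[D]\setminus Y_g)=\chi_{g,l}$ for $l\in\Lambda_g$.*

*Proof.* Since nothing cancels, there is a monomial $b$ such that $ab$ is an output monomial for every monomial $a$ of $g$. Let $Y_g$ consist of those $d$ for which $b$ has no factor $w_{d,\cdot}$. Let $\Lambda_g$ consist of those $l$ for which $b$ has no factor $f_{l,\cdot}$. By soundness, every $a$ has exactly one factor $w_{d,\cdot}$ for each $d\in Y_g$, exactly one factor $f_{l,\cdot}$ for each $l\in\Lambda_g$, and no others. This gives part 1.

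Let $n_l(a)$ count the factors $w_{\cdot,l}$ in $a$. The factor $f_{l,k}$ of $ab$ satisfies $k=n_l(a)+n_l(b)$. If it lies in $b$, then $n_l(a)$ is independent of $a$. If it lies in $a$, then $k-n_l(a)$ is independent of $a$. Part 2 follows because the monomial at $g$ in a parse tree of $M_{\boldsymbol y}$ divides $M_{\boldsymbol y}$. ∎

Thus a total histogram $h$ determines the histogram $\kappa_h(g)$ that $g$ requires on its scope. Its $l$th entry is $\chi_{g,l}$ for $l\notin\Lambda_g$, and $h_l-\chi_{g,l}$ otherwise.

### 3.3 Nested Scopes

Message passing up a single tree produces *nested* scopes: any two are disjoint, or one contains the other. Such circuits cannot improve on the table.

**Proposition 2.** *A sound circuit with nested scopes that covers every labeling with histogram $m$ has size $\Omega(D^q)$.*

*Proof.* In a nested family, a set has at most one partition into two nonempty members. All parse trees therefore split $[D]$ according to the same binary tree. Descend this tree, always taking the larger part. Consider the splits between the first set of size at most $\delta D$ and the first of size at most $\delta D/4$.

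Each such split has a larger part $A$ with $|A|>\delta D/8$ and a smaller part $R$. The sizes $|R|$ sum to at least $\delta D/4$. Every labeling of $A\cup R$ extends to one with histogram $m$, so all pairs of histograms on $A$ and $R$ must occur. There are $\Omega(D^{q-1}|R|)$ pairs, and by Proposition 1 each needs its own product gate. Now sum over the splits. ∎

## 4 A Mixture of Narrow Chains

**Overview.** In a random order, the running histogram of a given labeling stays near a straight line. A chain that stores only nearby states is small, but it loses some labelings. We average enough chains that each labeling is lost by only a small fraction of them.

### 4.1 Detailed Description

Let
$$\Delta=\max\Big\{W,\ \sqrt{D\ln(2eqD/\varepsilon)}\Big\}.$$
If $\Delta>D$, use the full chain, whose size $O(D^q)$ is within the bound below. Assume now that $\Delta\le D$.

For an ordering $\pi$ of $[D]$, retain the states $(t,b)$ in which $b$ is a histogram of $t$ items with $\|b-tm/D\|_\infty\le2\Delta$. Compute
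$$A_0(0)=1,\qquad A_t(b)=\sum_{l}w_{\pi(t),l}\,A_{t-1}(b-e_l),\qquad Z_\pi=\sum_{b\text{ admissible}}A_D(b)\prod_l f_{l,b_l}.$$
Here $e_l$ is the $l$th unit vector, and discarded or unreachable states are omitted. This takes $O(D\Delta^{q-1})$ gates. The result is the sum of $M_{\boldsymbol y}$ over the admissible labelings whose prefix histograms are all retained.

Draw $K=\lceil 2D^2\ln q/(\varepsilon\Delta^2)\rceil$ independent uniform orderings, and output $\widetilde Z=K^{-1}\sum_{i=1}^K Z_{\pi_i}$.

### 4.2 Accuracy and Asymptotics

**Theorem 1.** *For fixed $q\ge3$, any $m$ and $W$, and $\varepsilon\in(0,1)$, this circuit is sound and has size $O(\varepsilon^{-1}D^3\Delta^{q-3})$. With probability at least $1-q^{-D}$, every admissible $M_{\boldsymbol y}$ has coefficient in $[1-\varepsilon,1]$. In that case $(1-\varepsilon)Z\le\widetilde Z\le Z$ for all nonnegative parameters.*

*Proof.* Soundness and the size bound follow from the construction. Fix an admissible $\boldsymbol y$. The count of label $l$ among the first $t$ variables is hypergeometric, with mean within $W\le\Delta$ of $tm_l/D$. It differs from its mean by more than $\Delta$ with probability at most $2e^{-2\Delta^2/D}$ (Hoeffding, 1963). One chain therefore loses $\boldsymbol y$ with probability
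$$\rho\le 2qD\,e^{-2\Delta^2/D}\le(\varepsilon/e)\,e^{-\Delta^2/D}.$$
With $k=\lceil\varepsilon K\rceil$, the probability that at least $k$ chains lose it is at most
$$\binom Kk\rho^k\le(e\rho/\varepsilon)^k\le e^{-\varepsilon K\Delta^2/D}\le q^{-2D}.$$
Take a union bound over the at most $q^D$ labelings. ∎

### 4.3 Other Queries

**Marginals and samples.** The circuit defines a distribution whose probabilities lie between $(1-\varepsilon)p(\boldsymbol y)$ and $p(\boldsymbol y)/(1-\varepsilon)$. A backward pass and a final normalization give all its unary marginals. To sample from it, choose a chain with probability proportional to $Z_{\pi_i}$ and sample backwards along that chain.

**MAP.** Every admissible labeling survives in some chain. Max-product on the same chains, without the factor $K^{-1}$, is therefore exact.

**Parameters known in advance.** Since $\rho\le1/D$, for any given distribution on admissible labelings there is a single chain that covers all but $1/D$ of its mass. Beyond size $O(D\Delta^{q-1})$, a distribution whose mass is mostly missed must therefore be chosen after the circuit.

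## 5 A Matching Lower Bound

Put $\alpha=\lceil\sqrt{\log_2D}\,\rceil$, so that $D\le2^{\alpha^2}$.

**Theorem 2.** *For every $q\ge3$ and $\delta>0$ there is a constant $C$ such that the following holds for large $D$, every $m$ with all $m_l\ge\delta D$, and every $0\le W\le D$. Suppose a sound circuit has size at most*
$$2^{-C\alpha}\,D^3(W+\sqrt D)^{q-3}. \tag{2}$$
*Then there are an admissible histogram $h$ and weights $w_{d,l}\in[\delta/4,1]$ such that, in model (1) with $f_{l,k}=\mathbf 1_{\{k=h_l\}}$, the covered labelings have total probability at most $1/D$.*

**Overview.** We first choose $h$ so that few gates are useful. Each useful gate then adds an independent Gaussian perturbation to the label probabilities on its scope.

Suppose a parse tree can continue through any of $N$ gates with overlapping scopes. Those gates contribute variance proportional to $N$ to two label counts. The probability of matching both counts then falls by a factor proportional to $N$, which cancels the advantage of having $N$ choices. Repeating this estimate $\alpha$ times makes the probability of being covered small enough to survive conditioning on $h$.

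Throughout, $C$ is large and implied constants do not depend on it. The circuit has at most $D^q$ gates.

### 5.1 Choosing the Histogram

Set
$$\tau=2^{-(q+5)\alpha}D,\qquad \beta=2^\alpha\sqrt D.$$
Call $g$ a *middle* gate if $\tau\le|Y_g|\le D/2$. It *fits* $h$ if
$$\big|\kappa_h(g)_l-|Y_g|h_l/D\big|\le\beta\qquad\text{for all }l\ge4. \tag{3}$$
The left side equals either $|\chi_{g,l}-|Y_g|h_l/D|$ or $|\chi_{g,l}-(D-|Y_g|)h_l/D|$. For a middle gate, (3) therefore confines each $h_l$ with $l\ge4$ to an interval of length at most $2\beta D/\tau=2^{O(\alpha)}\sqrt D$.

Let $J=\lfloor\min\{W,\delta D/2\}/q\rfloor$, and draw $j_4,\dots,j_q$ independently and uniformly from $\{0,\dots,J\}$. Put
$$h_1=m_1,\quad h_2=m_2,\quad h_3=m_3-\sum_{l\ge4}j_l,\quad h_l=m_l+j_l\ \ (l\ge4).$$
This histogram is admissible, and all its entries are at least $\delta D/2$. Since $J+1\ge\delta W/(2q)$, a given middle gate fits $h$ with probability at most
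$$2^{O(\alpha)}\Big(\frac{\sqrt D}{W+\sqrt D}\Big)^{q-3}.$$
By (2), we can fix $h$ so that the set $H$ of middle gates fitting it satisfies
$$|H|\le s:=2^{-C\alpha/2}D^{(q+3)/2}.$$
For large $D$ we have $1\le s\le D^q$. From now on write $\kappa=\kappa_h$.

### 5.2 Random Unary Potentials

For $g\in H$ and $l\in\{1,2\}$, let $\xi_{g,l}$ be independent centered Gaussians of variance $\sigma^2=2^{-\alpha}/s$. Define
$$\eta_{d,l}=\sum_{g\in H:\ d\in Y_g}\xi_{g,l},\qquad w_d=h/D+(\eta_{d,1},\ \eta_{d,2},\ -\eta_{d,1}-\eta_{d,2},\ 0,\dots,0).$$
Call $d$ *valid* if $|\eta_{d,1}|,|\eta_{d,2}|\le\delta/8$. In that case $w_d$ is a probability vector with all entries at least $\delta/4$.

Using an independent random seed $U_d$, draw $y_d$ from $w_d$ if $d$ is valid, and from $h/D$ otherwise. Let $V$ be the event that every $d$ is valid. Each $\eta_{d,l}$ has variance at most $2^{-\alpha}$, so
$$\Pr[V^c]\le4D\exp(-\delta^22^\alpha/128)=D^{-\omega(1)}.$$

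**Proposition 3.** $\Pr[V,\ c(\boldsymbol y)=h]\ge D^{-q-2}$.

*Proof.* The totals $T_l=\sum_d\eta_{d,l}$ for $l=1,2$ are independent centered Gaussians of variance at most $D^2$. With probability $\Omega(D^{-2})$, both have absolute value at most one and $V$ holds. Fix such a $\xi$.

The vectors $w'_d=w_d-(T_1,T_2,-T_1-T_2,0,\dots,0)/D$ are probability vectors that sum to $h$. They satisfy $w'_{d,l}\le(1+8/(\delta D))\,w_{d,l}$. Hence any event is at most $e^{8/\delta}$ times as likely under the product distribution $w'$ as under $w$.

Form the $D\times D$ matrix with $h_l$ copies of the column $(w'_{d,l}/h_l)_d$ for each $l$. It is doubly stochastic, and its permanent is
$$\Pr\nolimits_{w'}[c(\boldsymbol y)=h]\ \prod_l\frac{h_l!}{h_l^{h_l}}.$$
Every doubly stochastic matrix of order $D$ has permanent at least $D!/D^D\ge e^{-D}$ (Egorychev, 1981; Falikman, 1981). Using $k!\le e\sqrt k\,(k/e)^k$, we get $\Pr_{w'}[c(\boldsymbol y)=h]\ge(e\sqrt D)^{-q}$. The required probability is thus $\Omega(D^{-2-q/2})$. ∎

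Labels $l\ge4$ are not perturbed. Whatever $\xi$ is, $c_l(\boldsymbol y,Y_g)$ is binomial with mean $|Y_g|h_l/D$. Let $G$ be the event that all these counts, over all gates and all $l\ge4$, are within $\beta$ of their means. Hoeffding's inequality gives
$$\Pr[G^c]\le2qD^q\exp(-2\cdot4^\alpha)=D^{-\omega(1)}. \tag{4}$$
If $G$ holds and $c(\boldsymbol y)=h$, then every middle gate in a parse tree of $M_{\boldsymbol y}$ satisfies (3), and so belongs to $H$.

### 5.3 Runs Through the Circuit

The definitions in this section depend on the circuit and on $H$, but not on $\xi$ or $\boldsymbol y$. For $g\in H$ and $S\subseteq Y_g$, put
$$L(g,S)=\{u\in H:\ Y_u\subseteq Y_g,\ |Y_u\cap S|\ge\tau\},\qquad N(g,S)=|L(g,S)|.$$
This number cannot increase when $Y_g$ and $S$ shrink. If $|S|\ge\tau$ it is at least one, since $g\in L(g,S)$.

A *state* is a pair $(g,S)$ in which $|S|$ is a power of two. It is *regular* if every $S'\subset S$ with $|S'|=|S|/2$ satisfies
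$$N(g,S')\ge2^{-\alpha}N(g,S).$$
To *regularize* a state, repeatedly replace $S$ by the lexicographically first half that violates this inequality.

Each $g\in H$ with $|Y_g|>D/4$ gives one *initial state*. Take the first $2^k$ elements of $Y_g$, where $D/8<2^k\le D/4$, and regularize.

A *move* from a regular state $(g,S)$ is a pair of gates $u,v\in L(g,S)$, with $v$ a child of $u$, such that
$$|Y_u\cap S|\le|S|/2,\qquad |Y_v\cap S|\ge|S|/16,\qquad Y_u\ne Y_v.$$
It leads to the state formed from $v$ and the first $|S|/16$ elements of $Y_v\cap S$, after regularization. Its *weight* is $|Y_u\setminus Y_v|/\tau$. There are at most $2N(g,S)$ moves from $(g,S)$.

A *run* is an initial state followed by $\alpha$ moves. Its weight is the product of their weights.

**Proposition 4.** *Regularization always terminates during a run. After $i\le\alpha$ moves, the state satisfies $|S|\ge16^{\alpha-i}\tau$.*

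*Proof.* The value $N$ starts at most $s\le2^{q\alpha^2}$ and never increases. Each regularizing halving divides it by more than $2^\alpha$. After $i$ moves and at most $q\alpha$ such halvings,
$$|S|>(D/8)\,16^{-i}2^{-q\alpha}\ge16^{\alpha-i}\tau\ge\tau,$$
so $N\ge1$. A $(q\alpha)$th halving would also give $N<1$, and therefore cannot occur. ∎

A move or run *lies in* a parse tree if its gates appear, in order, along a downward path of that tree.

**Proposition 5.** *If all middle gates of a parse tree belong to $H$, then the runs lying in it have total weight at least one.*

*Proof.* Descend from the output, taking the child with larger scope at each product. The first gate with scope of size at most $D/2$ has scope of size greater than $D/4$. It therefore gives an initial state.

Now let $(g,S)$ be a state in the tree reached after fewer than $\alpha$ moves, so that $|S|\ge16\tau$. Descend from $g$, taking at each product the child that contains more of $S$. Each step retains at least half of the remaining elements of $S$.

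Let $g_1$ be the first gate containing at most $|S|/2$ of them, and $g_2$ the first containing at most $|S|/8$. These gates contain more than $|S|/4$ and more than $|S|/16$ elements of $S$, respectively. All gates from $g_1$ to $g_2$ are thus middle gates, and they belong to $L(g,S)$.

Every edge of this segment on which the scope changes is a move. The weights of these moves sum to
$$|Y_{g_1}\setminus Y_{g_2}|/\tau\ge|S|/(8\tau)\ge1.$$
Induction on the number of moves completes the proof. ∎

### 5.4 The Probability of One Move

We need a standard local estimate, which we prove for completeness.

**Proposition 6.** *Let $X$ be the histogram of $n\ge1$ independent labels, each of which takes every value with probability at least $\delta/4$. Let $\mu=\mathbb EX$. For every $b$,*
$$\Pr[X=b]\le O\big(n^{-(q-1)/2}\big)\exp\Big(-\frac{(b_1-\mu_1)^2+(b_2-\mu_2)^2}{4n}\Big).$$

*Proof.* Each label can be generated by drawing it uniformly with probability $q\delta/4$, and from another distribution otherwise. Except with probability $e^{-\Omega(n)}$, the number $k$ of uniform draws is $\Omega(n)$. Condition on their positions and on all other labels. By Stirling's formula, the largest point probability of a uniform multinomial with $k$ trials is $O((k+1)^{-(q-1)/2})$. Hence all point probabilities of $X$ are $O((n+1)^{-(q-1)/2})$, a bound that also holds for $n=0$.

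Now split the labels into two nearly equal groups, and let $t=\max_{l\le2}|b_l-\mu_l|$. If $X=b$, then one group deviates from its mean by at least $t/2$ in the maximizing coordinate. For each group this has probability at most $2e^{-t^2/(2n)}$. Given that group, the other must have one specified histogram, and we apply the preceding bound to it. ∎

For a move $(u,v)$ from $(g,S)$, put $B=Y_g\setminus Y_u$ and $R=Y_u\setminus Y_v$. Say that the move *succeeds* if all indices in $B\cup R$ are valid and
$$c(\boldsymbol y,B)=\kappa(g)-\kappa(u),\qquad c(\boldsymbol y,R)=\kappa(u)-\kappa(v).$$

Let $\mathcal F_g$ be the $\sigma$-field generated by the Gaussians $\xi_{a,l}$ with $Y_a\not\subseteq Y_g$ and the seeds $U_d$ with $d\notin Y_g$. Then $\mathcal F_g\subseteq\mathcal F_v$. Success of the move is determined by $\mathcal F_v$, because a scope that contains an index outside $Y_v$ is not a subset of $Y_v$.

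**Proposition 7.** *For every move in a run,*
$$\Pr[\text{success}\mid\mathcal F_g]\le\frac{2^{O(\alpha)}\,s}{N(g,S)\,|R|\,D^{(q+1)/2}}.$$

*Proof.* For $l=1,2$, define
$$\mu_l=|B|h_l/D+\sum_{a\in H}|Y_a\cap B|\,\xi_{a,l}.$$
Given $\mathcal F_g$, these are independent Gaussians with common variance
$$\nu=\sigma^2\sum_{a\in H:\ Y_a\subseteq Y_g}|Y_a\cap B|^2.$$
The set $B$ contains a half $S'$ of $S$, and every gate in $L(g,S')$ contributes at least $\tau^2$ to the sum. Regularity gives
$$\nu\ge\sigma^2\tau^2\,2^{-\alpha}N(g,S). \tag{5}$$

Condition further on all of $\xi$. If some index in $B\cup R$ is invalid, the move fails. Otherwise the labels on $B\cup R$ are independent with distributions $w_d$, and $\mu_1,\mu_2$ are the expected counts of labels 1 and 2 on $B$. With $b=\kappa(g)-\kappa(u)$, Proposition 6 bounds the success probability by
$$O\big((|R||B|)^{-(q-1)/2}\big)\exp\Big(-\frac{(b_1-\mu_1)^2+(b_2-\mu_2)^2}{4|B|}\Big).$$

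The exponential has integral $4\pi|B|$ over $(\mu_1,\mu_2)\in\mathbb R^2$. The density of this pair given $\mathcal F_g$ is at most $1/(2\pi\nu)$. Therefore
$$\Pr[\text{success}\mid\mathcal F_g]\le O\big(|R|^{-(q-1)/2}\,|B|^{-(q-3)/2}\,\nu^{-1}\big).$$
Since $q\ge3$ and $|B|\ge\tau$, this is $O(|R|^{-1}\tau^{-(q-3)/2}\nu^{-1})$. Substitute (5) and the values of $\sigma$ and $\tau$. ∎

### 5.5 Proof of Theorem 2

Multiply the bound of Proposition 7 by the weight $|R|/\tau$, and sum over the at most $2N(g,S)$ moves from a state. Both $|R|$ and $N(g,S)$ cancel, and the sum is at most
$$\lambda:=2^{O(\alpha)}\,s\,D^{-(q+3)/2}=2^{O(\alpha)-C\alpha/2}.$$
Choose $C$ so that $\lambda\le2^{-(2q+4)\alpha}$.

Along a fixed run, the $\sigma$-fields increase, and each determines whether the earlier moves succeeded. The probability that all moves succeed is thus at most the product of their bounds. There are at most $s$ initial states. So the expected total weight of the runs in which every move succeeds is at most
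$$s\lambda^\alpha\le D^q\,2^{-(2q+4)\alpha^2}\le D^{-q-4}.$$

Suppose that $V$ and $G$ hold, that $c(\boldsymbol y)=h$, and that $\boldsymbol y$ is covered. Take a parse tree of $M_{\boldsymbol y}$. Its middle gates lie in $H$, and by Proposition 1 every move lying in it succeeds. By Proposition 5, the successful runs have total weight at least one. Markov's inequality and (4) now give
$$\Pr[V,\ c(\boldsymbol y)=h,\ \boldsymbol y\text{ covered}]\le D^{-q-4}+D^{-\omega(1)}\le D^{-q-3}.$$

Comparing with Proposition 3, some value of $\xi$ satisfying $V$ has
$$\Pr[\boldsymbol y\text{ covered}\mid c(\boldsymbol y)=h,\ \xi]\le1/D.$$
This conditional distribution is model (1) with the weights $w_{d,l}\in[\delta/4,1]$ and $f_{l,k}=\mathbf 1_{\{k=h_l\}}$. ∎

### 5.6 Consequences

A $(\max,+)$ circuit has max and addition gates, and its inputs are the log-parameters and real constants. A DNNF is an AND/OR circuit over literals in which the children of each AND use disjoint variables. We measure DNNF size in wires.

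**Corollary.** *Fix $q\ge3$ and $\delta>0$, and suppose all $m_l\ge\delta D$. For each task below, the minimum size is $D^{3\pm o(1)}(W+\sqrt D)^{q-3}$.*

1. *Approximating $Z$ within a fixed factor $A>1$, on all positive parameters, by a sum-product circuit. The lower bound holds for every finite $A$, even one depending on $D$.*
2. *Computing the MAP value $\max_{\boldsymbol y\text{ admissible}}\log M_{\boldsymbol y}$, on all real log-parameters, by a $(\max,+)$ circuit.*
3. *For $W=0$, representing the labelings with histogram $m$ by a DNNF over the indicators $x_{d,l}=\mathbf 1_{\{y_d=l\}}$.*

*Proof.* Theorem 1 with constant $\varepsilon$ gives the upper bounds. For part 3, replace sums by OR and products by AND. Replace $w_{d,l}$ by $x_{d,l}\wedge\bigwedge_{k\ne l}\neg x_{d,k}$, and the remaining inputs by true.

For the lower bounds, Theorem 2 shows that it suffices to obtain a sound circuit of comparable size that covers every admissible labeling.

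For part 1 we use the usual Newton polytope argument. Let $P$ be the output polynomial, and set the parameters to $e^{t\theta}$ for a real vector $\theta$. As $t\to\infty$, the quantity $t^{-1}\log P$ tends to the maximum of $\langle\theta,a\rangle$ over the exponent vectors $a$ of $P$. The same holds for $Z$. A finite approximation factor forces the two limits to agree for every $\theta$, so the two sets of exponent vectors have the same convex hull.

The exponent vectors of $Z$ are 0/1 vectors. They are therefore all vertices of that hull, and they are its only integer points. Hence $P$ and $Z$ have the same monomials.

For part 2, replace max by addition, addition by multiplication, and each constant by its exponential. Scaling the log-parameters shows in the same way that the resulting polynomial has the monomials of $Z$.

For part 3, first remove false constants and convert to fan-in two. Each parse tree gives a consistent conjunction of literals that implies the constraint. Flipping any one bit of a solution violates the constraint, so this conjunction must specify a whole solution. Every solution arises in this way. Replace $x_{d,l}$ by $w_{d,l}$, negative literals and true constants by 1, OR by addition, and AND by multiplication. Finally, multiply the output by $\prod_l f_{l,m_l}$. ∎

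## 6 Discussion

For fixed $q\ge3$ and target counts proportional to $D$, we have determined the size of approximate sum-product circuits up to a subpolynomial factor. With unrestricted cardinality potentials, the histogram table is nearly optimal among these circuits, and the FFT's saving of almost a factor $D$ cannot be matched using only sums and products. With narrow windows and $q\ge4$, mixing variable orders gives a polynomial improvement over every circuit with nested scopes.

The lower bound concerns circuits fixed before the parameters are known. It does not apply to algorithms that branch, subtract or divide. For example, MAP with prescribed counts is a minimum-cost flow problem. The proof also needs at least three labels, since it perturbs two counts independently.

Exact summation remains open for $q\ge4$ and narrow windows. When $W=0$, our bounds place its sum-product circuit size between $D^{(q+3)/2-o(1)}$ and $O(D^q)$. By Theorem 1, a larger lower exponent would have to use the exact coefficients of $Z$, and could not follow from its set of monomials alone.
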